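# Sharp minimax rates for transfer learning in high-dimensional factor-augmented sparse linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of transfer learning in the factor-augmented sparse linear model when the source–target contrasts are bounded. The upper and lower bounds of Fu and Jiang (2025) agree only where the latent factors do not affect the rate. Ours agree up to constants for every profile of factor effects, whenever the rate is below a small constant. The number of sources is unrestricted, and a source with $r$ factors needs only $2r+1$ observations. Under $\ell_2$ loss, no similarity between the covariance matrices is assumed. The rate can exceed the earlier lower bound by a power of the dimension. It is attained by removing the factors with determinants in small blocks and then solving a short sequence of convex programs. Under mild additional conditions, the sizes of the factor effects need not be known.

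## 1 Introduction

Transfer learning uses related datasets to improve estimation in a target population. For sparse linear and generalized linear regression with $\ell_1$-bounded contrasts, the basic rates are due to Li et al. (2022) and Tian and Feng (2023). Li et al. (2024) and He et al. (2024) treat heterogeneous designs. These results assume covariates with a bounded spectrum, which excludes pervasive factors.

The factor-augmented regression model (FARM) of Fan et al. (2024) allows such factors:
$$y=x^\top\beta+f^\top\varphi+\mathcal E,\qquad x=Bf+u .$$
It is also the hidden confounding model of Ćevid et al. (2020) and Guo et al. (2022). Chen et al. (2025) study transfer when the domains share their confounding, and Chai et al. (2026) study prediction in a nonparametric factor-augmented model.

The closest work is Fu and Jiang (2025). They consider an $s$-sparse target in $\mathbb R^p$ and $K$ sources within $\ell_1$ distance $\eta$ of it. Domain $k$ has its own loadings and a factor effect of norm at most $b_k$. With $n_0$ target observations and $n$ observations in total, their Theorem 3.1 bounds the squared $\ell_2$ error by a multiple of
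$$\Big(1+\frac{s\log p}{n_0}\Big)\Big\{\frac{s(1\vee\eta)^2\log p}{n}+\eta^2\wedge\eta\sqrt{\frac{\log p}{n_0}}\Big\}.\tag{1.1}$$
Their Theorem 3.2 adds the term $s\min_kb_k^2/p^2$ to the factor-free lower bound. As they note, this term is dominated by the others in the regime where their two bounds match. Their upper bound also requires $n_0\lesssim p\log p$, an average sample size of order at least $K\log p$, and similar idiosyncratic covariances. The price of the latent factors is therefore left open.

This paper makes three contributions.

- **The minimax rate.** Theorems 3.1 and 3.2 give matching bounds, logarithms included, for bounded $\eta$ and arbitrary $b_0,\dots,b_K$. The factors multiply the variance of domain $k$ by $1+b_k^2/p$. They add a bias $b_k/p$ per coordinate, which determines the sources worth using. They also limit the correction of the contrasts, through a term $\eta b_0/p$.
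- **Weaker conditions and a smaller bound.** The leading factor in (1.1) disappears, as do all restrictions on $K$ and all upper restrictions on the sample sizes. Each source may have constant size, so that its loadings cannot be estimated consistently. The covariance similarity condition is unnecessary for $\ell_2$ loss.
- **Adaptation.** Theorem 3.3 attains the rate associated with the true factor effects without being given bounds on them.

**Notation.** For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise norms. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. For $z\in\mathbb R^p$, let $\|z\|_{(q)}$ be the Euclidean norm of its $q$ largest entries in absolute value. Put
$$\|z\|_\star=\|z\|_2+\|z\|_1/\sqrt s,\qquad L_q=q\log(ep/q).$$
Constants $C$ may change between lines and depend only on the constants in the assumptions in force.

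## 2 Preliminaries and Model Formulation

Domain $0$ is the target, and domains $1,\dots,K$ are the informative sources. Independently across domains, we observe $n_k$ independent copies of $(x,y)$, where
$$y=x^\top w^{(k)}+f^\top\varphi^{(k)}+\mathcal E,\qquad x=B_kf+u.\tag{2.1}$$
Here $f\in\mathbb R^{r_k}$, $u\in\mathbb R^p$ and $\mathcal E$ are independent and centered, with laws that may depend on $k$. We have $\operatorname{cov}(f)=I$ and write $\Sigma_k=\operatorname{cov}(u)$. The numbers of factors are known and satisfy $1\le r_k\le r_*$. The goal is to estimate $\beta=w^{(0)}$.

**Assumption 1.** For a constant $C_0$ and every $k$:

(a) $\|f\|_{\psi_2},\|u\|_{\psi_2},\|\mathcal E\|_{\psi_2}\le C_0$;

(b) the eigenvalues of $B_k^\top B_k/p$ lie in $[1/C_0,C_0]$;

(c) $\|B_k\|_{\max}\le C_0$ and $\mathbb E(\|u\|_2^2-\operatorname{tr}\Sigma_k)^4\le C_0p^2$;

(d) $\lambda_{\min}(\Sigma_k)\ge1/C_0$ and $\|\Sigma_k\|_1\le C_0$.

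Let $\Theta_b(s,\eta)$ consist of the models satisfying Assumption 1 and
$$\|\beta\|_0\le s,\qquad \|w^{(k)}-\beta\|_1\le\eta,\qquad\|\varphi^{(k)}\|_2\le b_k\qquad(0\le k\le K).$$
This class contains the parameter space of Fu and Jiang (2025), whose Assumptions 1 and 2 imply our Assumption 1.

We remove the factors as follows. Divide domain $k$ into $m_k=\lfloor n_k/(2r_k+1)\rfloor$ disjoint blocks of $2r+1$ observations, where $r=r_k$. Within a block, let $X\in\mathbb R^{(r+1)\times p}$ and $Y\in\mathbb R^{r+1}$ hold the first $r+1$ observations. Let $Z\in\mathbb R^{r\times p}$ hold the remaining covariates. For $M\in\mathbb R^{(r+1)\times r}$, define the cofactor vector by $\operatorname{cof}(M)^\top a=\det[M,a]$ for all $a\in\mathbb R^{r+1}$. Set
$$D=1+\frac{\|X\|_F^2+\|Z\|_F^2}{p},\qquad v=\frac{\operatorname{cof}(XZ^\top/p)}{D^{r+1}},\qquad(\tilde x,\tilde y)=(X^\top v,\,Y^\top v).\tag{2.2}$$
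We call $(\tilde x,\tilde y)$ a *pseudo-observation*. Different blocks give independent pseudo-observations.

**Lemma 2.1.** *For a model in $\Theta_b(s,\eta)$, a pseudo-observation from domain $k$ satisfies $\tilde y=\tilde x^\top w^{(k)}+\xi$, where:*

*(a) $\|\tilde x\|_{\psi_2}\le C$ and $\|\xi\|_{\psi_2}\le C(1+b_k/\sqrt p)$;*

*(b) $\|\mathbb E[\tilde x\xi]\|_\infty\le Cb_k/p$;*

*(c) $\mathbb E[\tilde x\tilde x^\top]=G_k+R_k$, with $G_k=\kappa_k\Sigma_k$, $1/C\le\kappa_k\le C$, and $\|R_ka\|_2\le C\|a\|_1/\sqrt p$ for all $a$.*

**Remark 2.1.** The matrix $XZ^\top/p$ is a diversified projection in the sense of Fan and Liao (2022). Building its weights from a few independent observations follows Fan and Gu (2024). Eliminating factors by linear combinations is the quasi-differencing idea of panel econometrics (Holtz-Eakin et al., 1988; Ahn et al., 2013). What Lemma 2.1 adds is a bias of order $b_k/p$, with sub-Gaussian tails, from a block of constant size.

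## 3 Factor Augmented Transfer Learning

### 3.1 Oracle Estimation and Minimax Rates

The rate is built from three quantities. The first two concern the target:
$$Q_0(q)=\Big(1+\frac{b_0^2}{p}\Big)\frac{L_q}{n_0}+\frac{qb_0^2}{p^2},\qquad \mathcal T=\max_{q\in\{1,\dots,s\}}\Big\{Q_0(q)\wedge\frac{\eta^2}{q}\Big\}.$$
For the sources, put $\bar\eta=1\vee\eta$ and $\sigma_k^2=\bar\eta^2+b_k^2/p$, and define
$$N(t)=\sum_{k\ge1:\,b_k\le t}\frac{n_k}{\sigma_k^2},\qquad Q_{\mathcal A}=\min_{t\in\{b_1,\dots,b_K\}}\Big\{\frac{L_s}{N(t)}+\frac{st^2}{p^2}\Big\}.$$
Let $t_*$ attain the minimum. The rates under squared $\ell_2$ loss and $\ell_1$ loss are
$$\mathcal R_2=Q_0(s)\wedge(Q_{\mathcal A}+\mathcal T),\qquad\mathcal R_1=\sqrt{sQ_0(s)}\wedge\big(\sqrt{sQ_{\mathcal A}}+\eta\big).\tag{3.1}$$

Given pseudo-observations with nonnegative weights $a_i$ summing to one, define the score
$$S(w)=\sum_ia_i\tilde x_i(\tilde y_i-\tilde x_i^\top w).$$
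Let $S_0$ use all target pseudo-observations with equal weights. Let $S_{\mathcal A}$ use those from the sources with $b_k\le t_*$, with weights proportional to $\sigma_k^{-2}$. As a variant of the Dantzig selector constraint (Candès and Tao, 2007), define the closed convex set
$$\mathcal C(S,\tau,\omega)=\{w:\ \|S(w)-h\|_{(s)}\le\tau\text{ for some }h\text{ with }\|h\|_1\le\omega\}.$$

By Lemma 2.1, there is a constant $\Lambda\ge2$ such that
$$\lambda_{\min}(G_k)\ge1/\Lambda,\qquad\|G_k\|_1\le\Lambda\qquad\text{for all }k.\tag{3.2}$$
Put $\epsilon=\Lambda^{-2}$ and $\theta=1-\epsilon/4$. Let $m_*$ be the least integer with $(1-\epsilon)^{m_*}\le\epsilon/16$. The algorithm uses two further large constants, $C_\tau$ and $\Gamma$.

**Algorithm 1 (oracle estimator).**

1. *Preprocessing step.* Compute the pseudo-observations (2.2).
2. *Target-only step.* If $Q_0(s)\le Q_{\mathcal A}+\mathcal T$, return a minimizer $\hat\beta$ of $\|w\|_1$ over $\mathcal C(S_0,C_\tau\sqrt{Q_0(s)},0)$ and stop.
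3. *Transferring step.* Put $\tau=C_\tau(\sqrt{Q_{\mathcal A}}+\eta/\sqrt p)$ and $\mathcal C=\mathcal C(S_{\mathcal A},\tau,\Lambda\eta)$. Let $J\ge0$ be the least integer with $\theta^J\eta\le\sqrt{\mathcal R_2}$. Let $\hat\beta_J$ minimize $\|w\|_1$ over $\mathcal C$.
4. *Debiasing step.* Take disjoint batches of $m_{0,j}=\lfloor(1-\theta)\theta^jm_0\rfloor$ target pseudo-observations, $1\le j\le J$, with equally weighted scores $S_{0,j}$. Put $\rho_j=\Gamma\theta^{-j}\sqrt{\mathcal R_2}$. For $j=J,\dots,1$, let $d_j$ be the Euclidean projection of $S_{0,j}(\hat\beta_j)/\Lambda$ onto the $\ell_1$ ball of radius $2^{m_*+1}\eta$, and set
$$\hat\beta_{j-1}=\arg\min_{w\in\mathcal C}\Big\{\frac12\|w-\hat\beta_j-d_j\|_2^2+\frac{\epsilon\rho_j}{4\sqrt s}\|w\|_1\Big\}.$$
Return $\hat\beta=\hat\beta_0$.

The algorithm solves $O(\log(2s))$ convex programs.

For $\ell_1$ loss we use a simpler estimator $\check\beta$. It is the minimizer in Step 2 if $\mathcal R_1=\sqrt{sQ_0(s)}$. Otherwise it minimizes $\|w\|_1$ over $\mathcal C(S_{\mathcal A},\tau,0)$. Either estimator is set to zero if its constraint set is empty. Only $\check\beta$ needs the following condition.

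**Assumption 2.** $\|(\sum_la_l\Sigma_l)^{-1}\Sigma_k\|_1\le C_1$ for every $k$ and every probability vector $a$.

This strengthens Assumption 3 of Fu and Jiang (2025), which concerns only $a_l=n_l/n$. It holds when the $\Sigma_k$ are equal, or uniformly strictly diagonally dominant.

**Theorem 3.1.** *There are constants $c,C_\tau,\Gamma,C$ with the following property. Suppose that $n_k\ge2r_k+1$ for every source, $s\le cp$ and $\mathcal R_2\le c$. Then, for every model in $\Theta_b(s,\eta)$, each of the following holds with probability at least $1-p^{-100}$.*

*(a) $\|\hat\beta-\beta\|_2^2+\|\hat\beta-\beta\|_1^2/s\le C\mathcal R_2$.*

*(b) If Assumption 2 also holds, then $\|\check\beta-\beta\|_1\le C\mathcal R_1$.*

The proof is in Appendix A.1.

**Remark 3.1.** Condition (3.5) of Fu and Jiang (2025) implies
$$\sum_k\frac{n_kb_k}{p}\lesssim\bar\eta\sqrt{n\log p},\qquad\sum_kn_kb_k^2\lesssim\bar\eta^2np,\qquad Q_0(q)\lesssim\frac{q\log p}{n_0}.$$
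If $n_0\ge n/2$, then $Q_0(s)\lesssim s\log p/n$. Otherwise, taking $t$ to be the $n_k$-weighted median of $b_1,\dots,b_K$ gives $Q_{\mathcal A}\lesssim s\bar\eta^2\log p/n$. Bounding a minimum by a geometric mean gives $\mathcal T\lesssim\eta^2\wedge\eta\sqrt{\log p/n_0}$. Under their conditions, therefore, $\mathcal R_2$ is at most a constant times the expression in braces in (1.1).

For the lower bound, let $N^\circ,Q^\circ_{\mathcal A},\mathcal R_1^\circ,\mathcal R_2^\circ$ be defined with $\bar\eta$ replaced by $1$. Then $\mathcal R_2^\circ\ge\mathcal R_2/\bar\eta^2$ and $\mathcal R_1^\circ\ge\mathcal R_1/\bar\eta$, with equality when $\eta\le1$.

**Theorem 3.2.** *Let $C_0$ exceed a constant depending on $r_*$. There is $c>0$ such that, for $s\le cp$ and all $K$, $n_k$, $b_k$ and $\eta$,*
$$\inf_{\hat\beta}\sup_{\Theta_b(s,\eta)}\mathbb P\big(\|\hat\beta-\beta\|_2^2\ge c\mathcal R_2^\circ\big)\ge\frac12,\qquad\inf_{\hat\beta}\sup_{\Theta_b(s,\eta)}\mathbb P\big(\|\hat\beta-\beta\|_1\ge c\mathcal R_1^\circ\big)\ge\frac12 .$$
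*Both bounds hold over the Gaussian models in which every $B_k^\top B_k$ is diagonal and $\|\Sigma_k-I\|_1\le1/4$.*

The proof is in Appendix A.2. These Gaussian models satisfy Assumption 2 with $C_1=5/3$, and all the model assumptions of Fu and Jiang (2025). For bounded $\eta$, and under the conditions of Theorem 3.1, $\mathcal R_2$ is thus the minimax rate over both their parameter space and ours. Likewise, $\mathcal R_1$ is the minimax rate under Assumption 2. The condition $\mathcal R_2\le c$ then excludes only cases in which no estimator is uniformly consistent.

**Remark 3.2.** Suppose that $s\le p^{1-a}$ for a fixed $a>0$, and put $\lambda_0=\{(1+b_0^2/p)\log p/n_0\}^{1/2}+b_0/p$. Then
$$\mathcal R_2\asymp(s\lambda_0^2\wedge Q_{\mathcal A})+(\eta^2\wedge\eta\lambda_0\wedge s\lambda_0^2).$$
The examples below have $K=1$. In each, one effect of the factors raises the rate above the earlier lower bound by a power of $p$.

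| Effect | Parameters | Earlier lower bound | Minimax rate |
|---|---|---|---|
| Variance inflation | $s=1$, $\eta=0$, $n_k=b_k=p^{3/4}$ | $p^{-1/2}$ | $p^{-1/4}\log p$ |
| Unequal biases | $s=1$, $\eta=0$, $(n_0,b_0)=(p,1)$, $(n_1,b_1)=(p^3,p^{1/4})$ | $p^{-2}$ | $p^{-3/2}$ |
| Hidden contrast | $\eta=s/p$, $b_0=1$, $b_1=1/p$, $n_0,n_1\to\infty$ | $s/p^4$ | $s/p^2$ |

The minimization in $Q_{\mathcal A}$ has the same bias–variance form as the oracle rate of Chakraborty and Maity (2026) for parametric models.

**Remark 3.3.** Some condition on the source sizes is necessary. Take $r_k=n_k=1$ and $b_k=b$ for all sources, and $\eta=0$. In each source, let $f$ be a random sign. Draw the first loading $B_{11}$ and the coordinate $u_1$ independently and uniformly from $[-\sqrt3,\sqrt3]$. Let the other loadings equal one, and let the other coordinates of $u$ be independent standard normal variables.

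The choices $(\beta,\varphi)=(0,tB_{11})$ and $(te_1,-tB_{11})$ give $y=tB_{11}f+\mathcal E$ and $y=tu_1+\mathcal E$. The two mixture laws coincide, since $B_{11}f$ and $u_1$ are exchangeable, are independent of $f$, and sum to $x_1$. Use the model of Lemma B.3 with $b=0$ for the target, and take $t=c(b\wedge n_0^{-1/2})$. Le Cam's two-point bound gives a squared error of order at least $b^2\wedge n_0^{-1}$ for every $K$. In contrast, $Q_{\mathcal A}\to sb^2/p^2$ as $K\to\infty$.

### 3.2 Adaptation to the Factor Effects

Adapting to unknown source biases can be impossible even with two sources (Chakraborty and Maity, 2026). The bias caused by factors is different, because its size can be estimated. It is of order $\|\varphi^{(k)}\|_2/p$ after differencing, whereas the covariance of $x$ with the raw residual is $B_k\varphi^{(k)}$.

**Algorithm 2 (adaptive estimator).** Fix an integer $I\ge1$. Split each domain into folds $0,\dots,I$ of size $n_k'=\lfloor n_k/(I+1)\rfloor$, and let $(X_k,Y_k)$ denote fold $0$. Start with $\hat\beta^{[0]}=0$ and $\gamma_0=\sqrt p$. For $i=1,\dots,I$:

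1. With a large constant $C_2$, set
$$\hat b_k=C_2\Big\{\frac{\|X_k^\top(Y_k-X_k\hat\beta^{[i-1]})\|_2}{n_k'\sqrt p}+\gamma_{i-1}+\eta\mathbf 1_{k\ge1}+\sqrt{\frac{\log p}{n_k'}}\Big\}.$$
2. Run Algorithm 1 on fold $i$ with $b=\hat b$. Call its output $\hat\beta^{[i]}$ and its value of $\mathcal R_2$ $\hat{\mathcal R}_i$.
3. Set $\gamma_i=(Cs\hat{\mathcal R}_i)^{1/2}$, with $C$ from Theorem 3.1(a).

**Theorem 3.3.** *Suppose that Assumption 1 holds, $\|\beta\|_0\le s$ and $\max_k\|w^{(k)}-\beta\|_1\le\eta$. Let $\mathcal R_2^*$ be the value of $\mathcal R_2$ at $b_k=\|\varphi^{(k)}\|_2$. There are constants $c_I,C_I$, depending also on $I$, such that if*
$$\|\beta\|_1\le\sqrt p,\qquad K\log p\le p^2,\qquad\min_{k\ge0}n_k\ge C_I\log p,\qquad\mathcal R_2^*+s/p\le c_I,$$
*then, with probability at least $1-(I+1)p^{-100}$,*
$$\|\hat\beta^{[I]}-\beta\|_2^2\le C_I\big\{\mathcal R_2^*+(s/p)^{2I-1}\big\}.$$

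The proof is in Appendix A.3. We always have $\mathcal R_2^*\ge1/n$. If $s\le p^{1-a}$ and $n\le p^A$ for fixed $a,A>0$, the last term is therefore absorbed by any fixed $I$ with $a(2I-1)\ge A$.

## 4 Conclusion

For bounded contrasts, (3.1) is the minimax rate of transfer learning in FARM. It is attainable from arbitrarily many sources of constant size. Several questions remain. When $\eta\to\infty$, our bounds on the source term can differ by a factor of up to $\eta^2$. We do not settle source sizes between $2$ and $2r_k$. Our estimators use $s$, $\eta$ and the model constants, which is more prior information than Fu and Jiang (2025) require. The constants have not been optimized for practical use.

## References

Ahn, S. C., Lee, Y. H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. *J. Econometrics* 174, 1–14.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2313–2351.

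Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21.

Chai, J., Fan, J., Gao, C. and Yin, Q. (2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Chen, Z., Jiang, Y., Liu, J. and Yao, F. (2025). Deconfounding via profiled transfer learning. arXiv:2508.11622.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *J. Amer. Statist. Assoc.* 119.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Amer. Statist. Assoc.* 117.

Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? *J. Amer. Statist. Assoc.* 119.

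Fu, B. and Jiang, D. (2025). Transfer learning for high-dimensional factor-augmented sparse linear model. arXiv:2511.12435.

Guo, Z., Ćevid, D. and Bühlmann, P. (2022). Doubly debiased Lasso: high-dimensional inference under hidden confounding. *Ann. Statist.* 50.

He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Li, S., Zhang, L., Cai, T. T. and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *J. Amer. Statist. Assoc.* 119.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118, 2684–2697.

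Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Proof of Main Results

The auxiliary lemmas are in Appendix B. Write $\mathcal S=\operatorname{supp}(\beta)$. For a score $S$, let $k(i)$ be the domain of pseudo-observation $i$, and put
$$\hat G=\sum_ia_i\tilde x_i\tilde x_i^\top,\qquad\bar G=\sum_ia_iG_{k(i)}.$$
Then $S(w)-S(w')=\hat G(w'-w)$. The matrix $\bar G$ satisfies (3.2), so its eigenvalues lie in $[1/\Lambda,\Lambda]$.

Sort the entries of a vector $\Delta$ by magnitude and cut them into groups of $q$. This writes $\Delta$ as a sum of $q$-sparse vectors whose Euclidean norms add up to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt q$. Hence
$$|z^\top\Delta|\le\|z\|_{(q)}\big(\|\Delta\|_2+\|\Delta\|_1/\sqrt q\big).\tag{A.1}$$

### A.1 Proof of Theorem 3.1

We fix $C_\tau$ first, then take $\Gamma$ large and $c$ small. The constants $C$ in Steps 1–6 do not depend on $\Gamma$ or $c$. Put $\zeta=1/\Gamma+\sqrt c$.

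**Step 1: bounds for the scores.** Suppose that $Q_0(s)\le2c$. Then $n_0\ge1/(2c)$, so $m_0\ge n_0/C$. Lemma B.1 gives $\|S_0(\beta)\|_{(s)}\le C\sqrt{Q_0(s)}$ and verifies the hypothesis of Lemma B.2. By that lemma, with probability at least $1-2p^{-102}$, the target-only minimizer $\hat w$ satisfies
$$\|\hat w-\beta\|_\star\le C\sqrt{Q_0(s)}.\tag{A.2}$$
This proves (a) when Algorithm 1 stops at its second step.

Suppose next that $Q_{\mathcal A}\le2c$. The source weights are $a_i=\sigma_{k(i)}^{-2}/N'$ with $N'\ge N(t_*)/C$. Fix $w$ with $\|w-\beta\|_1\le C\eta$. In Lemma B.1 we then have $1\le\nu_i\le C\sigma_{k(i)}$, so
$$\delta_s(1)\le\delta_s(\nu)\le C\big(\sqrt{L_s/N'}+L_s/N'\big)\le C\sqrt{Q_{\mathcal A}}.$$
Thus, with probability at least $1-2p^{-102}$,
$$\Big\|S_{\mathcal A}(w)-\sum_ia_iG_{k(i)}(w^{(k(i))}-w)\Big\|_{(s)}\le\tau,\tag{A.3}$$
$$\|(\hat G-\bar G)\Delta\|_{(s)}\le C\sqrt c\,\|\Delta\|_\star\quad\text{for all }\Delta.\tag{A.4}$$

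**Step 2: the initial estimator.** In Steps 2–6, assume that $Q_0(s)>Q_{\mathcal A}+\mathcal T=\mathcal R_2$. Since $\mathcal T\ge Q_0(s)\wedge\eta^2/s$, we have
$$\eta^2/s\le\mathcal T\le\mathcal R_2,\qquad\tau\le C\sqrt{\mathcal R_2}.\tag{A.5}$$
Work on the event that (A.3) holds at $w=\beta$ and (A.4) holds. The sum in (A.3) has $\ell_1$ norm at most $\Lambda\eta$, so $\beta\in\mathcal C$. Lemma B.2 gives $\|\hat\beta_J-\beta\|_\star\le C(\tau+\eta)\le\rho_J$.

We prove by downward induction on $j$ that
$$\hat\beta_j\in\mathcal C,\qquad\|\hat\beta_j-\beta\|_2\le\rho_j,\qquad\|\hat\beta_j-\beta\|_\star\le(2+1/\epsilon)\rho_j.\tag{A.6}$$
The case $j=0$ is assertion (a). Suppose that (A.6) holds for some $j\ge1$, and write $\Delta=\beta-\hat\beta_j$ and $\rho=\rho_j$.

**Step 3: the error lies near an $\ell_1$ ball.** Both $\beta$ and $\hat\beta_j$ belong to $\mathcal C$. By (A.4)–(A.6),
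$$\bar G\Delta=h+z,\qquad\|h\|_1\le2\Lambda\eta,\qquad\|z\|_{(s)}\le2\tau+C\sqrt c\,\rho\le C\zeta\rho.$$
Also $\|z\|_1\le\Lambda\|\Delta\|_1+2\Lambda\eta\le C\sqrt s\rho$. Applying (A.1) to $z^\top z$ gives $\|z\|_2\le C\sqrt\zeta\rho$.

The norm $\|\bar G^{-1}\|_1$ need not be bounded. We use instead the truncated Neumann series
$$P=\Lambda^{-1}\sum_{l=0}^{m_*-1}(I-\bar G/\Lambda)^l.$$
Since $\|I-\bar G/\Lambda\|_1\le2$ and $\|I-\bar G/\Lambda\|_2\le1-\epsilon$,
$$\|P\|_1\le2^{m_*}/\Lambda,\qquad\|P\|_2\le\Lambda,\qquad\|I-P\bar G\|_2\le\epsilon/16.$$
Put $\Delta'=Ph$ and $\Delta''=Pz+(I-P\bar G)\Delta$. Then
$$\Delta=\Delta'+\Delta'',\qquad\|\Delta'\|_1\le2^{m_*+1}\eta,\qquad\|\Delta''\|_2\le(\epsilon/16+C\sqrt\zeta)\rho.\tag{A.7}$$

**Step 4: the noise in a target batch.** Since $J\ge1$, we have $\eta^2>\mathcal R_2\ge\mathcal T>0$. With (A.5), this shows that $q_*=\lceil\eta^2/\mathcal T\rceil$ lies in $[2,s]$. Because $\eta^2/(q_*-1)>\mathcal T$, the definition of $\mathcal T$ forces $Q_0(q_*-1)\le\mathcal T$. The ratio $Q_0(q)/q$ is decreasing, so
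$$Q_0(q_*)\le2\mathcal T\le2\mathcal R_2.\tag{A.8}$$

Put $q=\lceil\theta^{2j}q_*\rceil\le q_*$. Then $\eta/\sqrt q\le\theta^{-j}\sqrt{\mathcal T}\le\rho$. The minimality of $J$ gives $\theta^{2j}q_*>\theta^2>1/4$, and hence $q\le5\theta^{2j}q_*$. The function $L_q/\sqrt q$ increases on $[1,p/e]$, so
$$1\le L_q\le\sqrt5\,\theta^jL_{q_*}\le2\sqrt5\,c\,\theta^jn_0.$$
Thus $\theta^jn_0$ is large. It follows that $m_{0,j}\ge\theta^jn_0/C$ and $L_q/m_{0,j}\le CL_{q_*}/n_0\le1$.

Batch $j$ is independent of $\hat\beta_j$. Write $S_{0,j}(\hat\beta_j)/\Lambda=A\Delta+z_0$, where $A=G_0/\Lambda$. Apply Lemma B.1(a) conditionally on the sources and the batches already used. By (A.8), with conditional probability at least $1-p^{-102}$,
$$\|z_0\|_{(q)}\le C\Big\{\Big(1+\frac{b_0}{\sqrt p}+\rho\Big)\sqrt{\frac{L_{q_*}}{n_0}}+\frac{\sqrt{q_*}\,b_0}{p}+\sqrt{\frac sp}\,\rho\Big\}\le C\zeta\rho.\tag{A.9}$$

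**Step 5: contraction.** We have $\|A\|_1\le1$, and the eigenvalues of $A$ lie in $[\epsilon,1]$. By (A.7), $A\Delta'$ belongs to the ball used to define $d_j$. Put $\chi=d_j-A\Delta'$, so that $\|\chi\|_1\le2^{m_*+2}\eta$. The projection inequality and (A.1) give
$$\|\chi\|_2^2\le(A\Delta''+z_0)^\top\chi\le\big(\|\Delta''\|_2+\|z_0\|_{(q)}\big)\|\chi\|_2+C\rho\|z_0\|_{(q)}.$$
By (A.9), $\|\chi\|_2\le\|\Delta''\|_2+C\sqrt\zeta\rho$. For small $\zeta$, therefore,
$$\|d_j-A\Delta\|_2\le2\|\Delta''\|_2+C\sqrt\zeta\rho\le\epsilon\rho/2.$$
Since $\|(I-A)\Delta\|_2\le(1-\epsilon)\rho$, we obtain $\|\Delta-d_j\|_2\le(1-\epsilon/2)\rho$.

**Step 6: closing the induction.** Put $\Delta^+=\beta-\hat\beta_{j-1}$ and $\mu=\epsilon\rho/(4\sqrt s)$. First-order optimality over $\mathcal C$, tested at $\beta$, gives
$$\|\Delta^+\|_2^2\le(\Delta-d_j)^\top\Delta^++\mu\big(\|\Delta^+_{\mathcal S}\|_1-\|\Delta^+_{\mathcal S^c}\|_1\big).$$
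Therefore $\|\Delta^+\|_2^2+\mu\|\Delta^+_{\mathcal S^c}\|_1\le\theta\rho\|\Delta^+\|_2$. This yields $\|\Delta^+\|_2\le\theta\rho=\rho_{j-1}$ and
$$\|\Delta^+_{\mathcal S^c}\|_1\le\frac{\theta^2\rho^2}{4\mu}\le\frac{\sqrt s\,\rho_{j-1}}{\epsilon}.$$
So (A.6) holds for $j-1$.

Step 4 also shows that $J\le C\log(4s)$. Since $p\ge1/c$, the total failure probability is at most $(J+2)p^{-102}\le p^{-100}$. This proves (a).

**Step 7: the $\ell_1$ bound.** We always have $\mathcal R_1^2\le2s\mathcal R_2$. This is immediate if $\mathcal R_2=Q_0(s)$, and follows from (A.5) otherwise. If $\mathcal R_1=\sqrt{sQ_0(s)}$, then $Q_0(s)\le2c$ and (A.2) proves (b).

Otherwise $Q_{\mathcal A}\le2c$. Put $\bar w=\bar G^{-1}\sum_ia_iG_{k(i)}w^{(k(i))}$. Assumption 2, with weights proportional to $a_i\kappa_{k(i)}$, gives $\|\bar w-\beta\|_1\le C_1\eta$. By (A.3), $\bar w\in\mathcal C(S_{\mathcal A},\tau,0)$. Lemma B.2 now gives
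$$\|\check\beta-\beta\|_1\le C(\sqrt s\,\tau+\eta)\le C(\sqrt{sQ_{\mathcal A}}+\eta).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

**Step 1: reduction to testing.** Let $q\le s$. By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a set $\Omega$ of binary vectors of weight $q$, supported on the first $\lfloor p/2\rfloor$ coordinates, with pairwise Hamming distances at least $q/2$ and $\log|\Omega|\ge c_1L_q$. Here $c_1$ is a numerical constant.

For $\mu\ge0$, consider $\beta\in\mu\Omega$. In domain $k$, use the model of Lemma B.3 with $b=b_k$ and the following choices.

- If $\mu\le b_k/(8p)$, take $w=\beta$ and $d=-\beta$.
- Otherwise, if $k\ge1$ and $q\mu\le\eta$, take $w=d=0$.
- In the remaining cases, take $w=\beta$ and $d=0$, and call the domain *visible*.

All these models lie in $\Theta_b(s,\eta)$. The Kullback–Leibler divergence of the data from the law with $w=d=0$ in every domain is at most
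$$\mathcal K=2q\mu^2\sum_{k\text{ visible}}\frac{n_k}{1+b_k^2/p}.$$
By Fano's inequality, every test errs under some hypothesis with probability at least $1-(\mathcal K+\log2)/\log|\Omega|$. This is at least $1/2$ if $\mathcal K\le c_1L_q/4$, because $L_q\ge\log p$ and $p\ge1/c$. Minimum-distance testing then gives the lower bounds $q\mu^2/8$ for squared $\ell_2$ loss and $q\mu/4$ for $\ell_1$ loss. Put $c_2=(1/128)\wedge(c_1/32)$.

**Step 2: the contrast term.** Choose $q\mu^2=c_2\{Q_0(q)\wedge\eta^2/q\}$. No source is visible. If the target is visible, then $qb_0^2/p^2\le64q\mu^2\le Q_0(q)/2$. This implies
$$\frac{n_0}{1+b_0^2/p}\le\frac{2L_q}{Q_0(q)}.$$
Hence $\mathcal K\le4c_2L_q$. Maximizing over $q$ gives a squared $\ell_2$ bound of order $\mathcal T$. Taking $q=s$ gives an $\ell_1$ bound of order $\sqrt{sQ_0(s)}\wedge\eta$.

**Step 3: the pooled term.** Take $q=s$ and $s\mu^2=c_2\{Q_0(s)\wedge Q^\circ_{\mathcal A}\}$. As in Step 2, the target contributes at most $4c_2L_s$ to $\mathcal K$.

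If some source is visible, let $t$ be the largest $b_k$ among the visible sources. Then $st^2/p^2\le64s\mu^2\le Q^\circ_{\mathcal A}/2$. The definition of $Q^\circ_{\mathcal A}$ gives $N^\circ(t)\le2L_s/Q^\circ_{\mathcal A}$. Thus $\mathcal K\le8c_2L_s$. We obtain bounds of order $Q_0(s)\wedge Q^\circ_{\mathcal A}$ and $\{s(Q_0(s)\wedge Q^\circ_{\mathcal A})\}^{1/2}$ for the two losses.

Take the larger of the bounds from Steps 2 and 3. The inequality $x\wedge(y+z)\le(x\wedge y)+(x\wedge z)$ completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3.3

Write $b_k=\|\varphi^{(k)}\|_2$. Unhatted rates refer to these values and the full sample sizes. Hatted rates refer to $\hat b$ and the fold sizes. Constants may depend on $I$.

**Step 1: the estimated bounds.** Let $F_k$ and $\mathcal E_k$ be the factors and errors in fold $0$. The coordinates of $x$ have bounded sub-Gaussian norms. By Bernstein's inequality and a union bound, with probability at least $1-p^{-100}$, for all $k$,
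$$\Big\|\frac{X_k^\top F_k}{n_k'}-B_k\Big\|_{\max}+\Big\|\frac{X_k^\top\mathcal E_k}{n_k'}\Big\|_\infty\le C\sqrt{\frac{\log p}{n_k'}},\qquad\Big\|\frac{X_k^\top X_k}{n_k'}\Big\|_{\max}\le C.$$
On this event, for every $w$,
$$\Big\|\frac{X_k^\top(Y_k-X_kw)}{n_k'}-B_k\varphi^{(k)}\Big\|_\infty\le C\Big\{(1+b_k)\sqrt{\frac{\log p}{n_k'}}+\|w^{(k)}-w\|_1\Big\}.$$
Moreover, $\|B_k\varphi^{(k)}\|_2/\sqrt p\asymp b_k$, and $\log p/n_k'$ is small. Suppose that $\|\hat\beta^{[i-1]}-\beta\|_1\le\gamma\le\sqrt p$, where $\gamma=\gamma_{i-1}$. Then in round $i$,
$$b_k\le\hat b_k\le C\big\{b_k+\gamma+\eta\mathbf 1_{k\ge1}+\sqrt{\log p/n_k}\big\}.\tag{A.10}$$

**Step 2: stability of the rate.** We claim that (A.10) implies
$$\hat{\mathcal R}_i\le C(\mathcal R_2^*+s\gamma^2/p^2).\tag{A.11}$$
Since $\gamma^2\le p$, we have $\hat Q_0(q)\le C\{Q_0(q)+q\gamma^2/p^2\}$. Hence $\hat{\mathcal T}\le C(\mathcal T+s\gamma^2/p^2)$, and (A.11) holds if $\mathcal R_2^*=Q_0(s)$.

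Otherwise $\eta^2/s\le\mathcal T$, as in (A.5). Consider the sources with $b_k\le t_*$ and $n_k\ge N(t_*)/(2K)$. They account for at least half of $N(t_*)$. For each of them,
$$\frac{\log p}{n_k}\le\frac{2p^2}{N(t_*)},\qquad\hat\sigma_k^2\le C\sigma_k^2.$$
Let $\hat t$ be the largest $\hat b_k$ among them. Then $\hat N(\hat t)\ge N(t_*)/C$, and therefore
$$\hat Q_{\mathcal A}\le C\{Q_{\mathcal A}+s(\gamma^2+\eta^2)/p^2\}.$$
Since $s\eta^2/p^2\le\eta^2/s\le\mathcal T$, this proves (A.11).

**Step 3: iteration.** The hypothesis of Step 1 holds for $i=1$. Whenever it holds, (A.11) gives $\hat{\mathcal R}_i\le Cc_I$, which is below the constant $c$ of Theorem 3.1 for small $c_I$. By (A.10), the model lies in $\Theta_{\hat b}(s,\eta)$.

Apply Theorem 3.1(a) conditionally on folds $0,\dots,i-1$. Except with probability $p^{-100}$, it gives $\|\hat\beta^{[i]}-\beta\|_2^2\le C\hat{\mathcal R}_i$ and $\|\hat\beta^{[i]}-\beta\|_1\le\gamma_i\le\sqrt p$. The hypothesis thus passes to the next round. Finally, (A.11) yields
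$$\hat{\mathcal R}_1\le C(\mathcal R_2^*+s/p),\qquad\hat{\mathcal R}_{i+1}\le C\{\mathcal R_2^*+(s/p)^2\hat{\mathcal R}_i\}.$$
Iterating proves the theorem. $\blacksquare$

## Appendix B: Proof of Auxiliary Lemmas

**Proof of Lemma 2.1.** Drop the index $k$ and write $X=FB^\top+U$. Put
$$H=B^\top Z^\top/p,\qquad E=UZ^\top/p,\qquad M=XZ^\top/p=FH+E,\qquad g=F^\top v.$$
Then $\tilde x=Bg+U^\top v$ and $\xi=g^\top\varphi+v^\top\mathcal E$, where $\mathcal E$ is now the vector of $r+1$ errors.

The map $\operatorname{cof}$ is multilinear in the columns. By Hadamard's inequality, its norm is at most the product of the column norms. Since $\|M\|_F\le D$, we get $\|v\|_2\le1/D$. Each matrix $[FH,F_{\cdot l}]$ has rank at most $r$, so
$$F^\top\operatorname{cof}(FH)=0.\tag{B.1}$$

**Step 1: tails.** A net argument gives $\mathbb P\{\|U\|_F>C'(\sqrt p+t)\}\le e^{-t^2}$ for a constant $C'$. Assumption 1(b) gives $\sqrt p\|F\|_F\le C(\|X\|_F+\|U\|_F)$.

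If $\|U\|_F>2C'\sqrt p$, then $\|v\|_2\le1/D$ yields
$$\sqrt p\|g\|_2\le C(\sqrt p+\|U\|_F)\le C(\|U\|_F-C'\sqrt p)_+.$$
The right side has bounded sub-Gaussian norm.

If $\|U\|_F\le2C'\sqrt p$, then $\|F\|_F$ and $\|E\|_F$ are at most $C\sqrt D$. Put $W=\|UZ^\top\|_F/\|Z\|_F$, with $0/0=0$. Given $Z$, the variable $W^2$ is a sum of $r+1$ convex combinations of squares of unit projections of the rows of $U$. Hence $\|W\|_{\psi_2}\le C$. Also $\sqrt p\|E\|_F\le W\sqrt D$. By (B.1) and multilinearity,
$$\sqrt p\|g\|_2\le D^{-r-1}\|F\|_F\cdot r\sqrt p\|E\|_F\,(\|M\|_F+\|E\|_F)^{r-1}\le CW.$$

Thus $\sqrt p\|g\|_2$ has bounded sub-Gaussian norm. For unit $a$, we have $|a^\top\tilde x|\le C\sqrt p\|g\|_2+\|Ua\|_2$. Also $|\xi|\le b\|g\|_2+\|\mathcal E\|_2$. This proves (a).

**Step 2: an expansion.** The entries of $F$, $H$ and $\sqrt pE$ have bounded moments of every fixed order. Write
$$\operatorname{cof}(M)=\operatorname{cof}(FH)+T_1+T_2,$$
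where $T_1$ is linear in $E$ and $T_2$ collects the terms of higher degree. In every fixed $L^q$, these are $O(p^{-1/2})$ and $O(p^{-1})$. Put
$$D_\circ=1+\{\|FB^\top\|_F^2+(r+1)\operatorname{tr}\Sigma+\|Z\|_F^2\}/p.$$
This is a function of $(F,Z)$ with bounded moments. We have
$$D-D_\circ=\{2\langle FB^\top,U\rangle+\|U\|_F^2-(r+1)\operatorname{tr}\Sigma\}/p,$$
which is $O(p^{-1/2})$ in $L^4$ by Assumption 1. Define
$$v_\circ=D_\circ^{-r-1}\operatorname{cof}(FH),\qquad g_\circ=D_\circ^{-r-1}F^\top T_1.$$
The function $t\mapsto t^{-r-1}$ is Lipschitz on $[1,\infty)$. By (B.1) and Hölder's inequality,
$$\|v-v_\circ\|_{L^3}+\|g_\circ\|_{L^3}\le Cp^{-1/2},\qquad\|g-g_\circ\|_{L^3}\le C/p.\tag{B.2}$$

**Step 3: the bias.** By (B.2), uniformly in $j$,
$$\mathbb E[(U_{\cdot j}^\top v)g]=\mathbb E[(U_{\cdot j}^\top v_\circ)g_\circ]+O(1/p).$$
The integrand on the right is a linear combination of the products $U_{i'j}E_{ih}$. Its coefficients are functions of $(F,Z)$ with bounded moments. If $z_h$ is row $h$ of $Z$, then
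$$\mathbb E[U_{i'j}E_{ih}\mid F,Z]=\mathbf 1_{i=i'}(\Sigma z_h)_j/p.$$
Assumption 1(c,d) gives $\mathbb E(\Sigma z_h)_j^2=\|(\Sigma B)_{j\cdot}\|_2^2+(\Sigma^3)_{jj}\le C$. Together with Step 1, this proves
$$\|\mathbb E[U^\top vg^\top]\|_{\max}+\|\mathbb E[gg^\top]\|_{\max}\le C/p.\tag{B.3}$$
Since $\|B\|_{\max}\le C_0$, we get $\|\mathbb E[\tilde xg^\top]\|_{\max}\le C/p$. By independence, $\mathbb E[\tilde x\,v^\top\mathcal E]=0$. This proves (b).

**Step 4: the second moment.** By (B.3), the entries of $\mathbb E[\tilde x\tilde x^\top]-\mathbb E[U^\top vv^\top U]$ are $O(1/p)$. By (B.2), replacing $v$ with $v_\circ$ changes the latter expectation by $O(p^{-1/2})$ in spectral norm. Since $v_\circ$ is independent of $U$,
$$\mathbb E[U^\top v_\circ v_\circ^\top U]=\kappa\Sigma,\qquad\kappa=\mathbb E\|v_\circ\|_2^2\le C.$$
Every column of $R$ therefore has Euclidean norm at most $Cp^{-1/2}$.

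It remains to bound $\kappa$ from below. If an $r\times r$ matrix has independent rows with a common second moment matrix $\Xi$, expanding its determinant shows that the expected squared determinant is $r!\det\Xi$. The rows of $F$ have second moment $I$. The columns of $H$ are independent of one another and of $F$, with second moment at least $C_0^{-2}I$. Hence
$$V:=\|\operatorname{cof}(FH)\|_2^2=(\det H)^2\|\operatorname{cof}(F)\|_2^2\quad\text{satisfies}\quad\mathbb EV\ge C_0^{-2r}.$$
By the Cauchy–Schwarz inequality, $(\mathbb EV)^2\le\kappa\,\mathbb E[D_\circ^{2r+2}V]\le C\kappa$. This proves (c). $\blacksquare$

**Lemma B.1.** *For a score with deterministic weights, put*
$$\delta_q(\nu)=\Big(L_q\sum_ia_i^2\nu_i^2\Big)^{1/2}+L_q\max_ia_i\nu_i.$$
*Each statement below holds with probability at least $1-p^{-102}$.*

*(a) For fixed $w$ and $q$, with $\nu_i=1+b_{k(i)}/\sqrt p+\|w^{(k(i))}-w\|_2$,*
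$$\Big\|S(w)-\sum_ia_iG_{k(i)}(w^{(k(i))}-w)\Big\|_{(q)}\le C\Big\{\delta_q(\nu)+\max_i\frac{\sqrt q\,b_{k(i)}}{p}+\max_i\frac{\|w^{(k(i))}-w\|_1}{\sqrt p}\Big\}.$$

*(b) For all $\Delta$, $\|(\hat G-\bar G)\Delta\|_{(s)}\le C\{\delta_s(1)+\sqrt{s/p}\}\|\Delta\|_\star$.*

**Proof.** We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). For independent centered variables with $\|V_i\|_{\psi_1}\le\nu_i$, it gives, with probability at least $1-2e^{-t}$,
$$\Big|\sum_ia_iV_i\Big|\le C\Big\{\Big(t\sum_ia_i^2\nu_i^2\Big)^{1/2}+t\max_ia_i\nu_i\Big\}.$$
Choose a $1/4$-net of the unit sphere on each support of size $q$. Their union has at most $(9ep/q)^q\le e^{4L_q}$ points.

By Lemma 2.1(a), each unit projection of $\tilde x_i(\tilde y_i-\tilde x_i^\top w)$ has $\psi_1$ norm at most $C\nu_i$. A union bound with $t=120L_q$ gives $\|S(w)-\mathbb ES(w)\|_{(q)}\le C\delta_q(\nu)$. Lemma 2.1(b,c) controls $\mathbb ES(w)$ and completes (a).

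The same argument on pairs of net points gives $\|(\hat G-\mathbb E\hat G)\Delta\|_{(s)}\le C\delta_s(1)\|\Delta\|_2$ for all $s$-sparse $\Delta$. The decomposition preceding (A.1) extends this to all $\Delta$, with $\|\Delta\|_\star$ on the right. Finally, Lemma 2.1(c) gives $\|(\mathbb E\hat G-\bar G)\Delta\|_2\le C\sqrt{s/p}\,\|\Delta\|_\star$. $\blacksquare$

**Lemma B.2.** *Suppose that $\|(\hat G-\bar G)\Delta\|_{(s)}\le\|\Delta\|_\star/(72\Lambda)$ for all $\Delta$. Let $\hat w$ minimize $\|w\|_1$ over $\mathcal C(S,\tau,\omega)$, and let $w^\circ$ be any point of this set. Then*
$$\|\hat w-w^\circ\|_\star\le C\big(\tau+\omega+\|w^\circ-\beta\|_1/\sqrt s\big).$$

**Proof.** Put $\Delta=\hat w-w^\circ$ and $t=\|w^\circ-\beta\|_1/\sqrt s$. From $\|\hat w\|_1\le\|w^\circ\|_1$ we get $\|\Delta_{\mathcal S^c}\|_1\le\|\Delta_{\mathcal S}\|_1+2\sqrt s\,t$. Thus $\|\Delta\|_\star\le3\|\Delta\|_2+2t$.

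If $\|\Delta\|_\star\le4t$, we are done. Otherwise $\|\Delta\|_\star\le6\|\Delta\|_2$. Feasibility of both points gives $\|\hat G\Delta\|_{(s)}\le2(\tau+\omega)$. By (A.1),
$$\frac{\|\Delta\|_\star^2}{36\Lambda}\le\Delta^\top\bar G\Delta\le\Big\{2(\tau+\omega)+\frac{\|\Delta\|_\star}{72\Lambda}\Big\}\|\Delta\|_\star.$$
Rearranging proves the claim. $\blacksquare$

The last lemma builds on the two-point construction of Fu and Jiang (2025), which moves covariance between the loadings and the idiosyncratic part. We keep both the design and the conditional variance fixed over a whole cube of perturbations.

**Lemma B.3.** *Let $b\ge0$, $1\le r\le r_*$ and $p\ge4r_*$. Let $w$ and $d$ be supported on the first $\lfloor p/2\rfloor$ coordinates, with $\|d\|_\infty\le b/(8p)$. There is a Gaussian model (2.1) with $r$ factors and coefficient $w$ such that $\|\varphi\|_2\le b$, $B^\top B$ is diagonal, $\|\Sigma-I\|_1\le1/4$, and Assumption 1 holds with $C_0$ depending only on $r_*$. The law $P_{w,d}$ of $(x,y)$ satisfies*
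$$\mathrm{KL}(P_{w,d}\,\|\,P_{0,0})\le\frac{2\|w+d\|_2^2}{1+b^2/p}.$$

**Proof.** Let $a_1,\dots,a_r$ be the indicator vectors of disjoint sets of $p_1=\lfloor p/(2r_*)\rfloor$ coordinates in the second half. Put
$$g=(b^2/4+\|d\|_2^2)^{1/2}\le b,\qquad\alpha=\frac{b}{2g},\qquad z=\frac dg,$$
with $\alpha=1$ and $z=0$ if $b=0$. Then $\alpha^2+\|z\|_2^2=1$, $\|z\|_\infty\le1/(4p)$ and $\|z\|_2^2\le1/(16p)$. Take unit error variance and
$$B=[\alpha a_1+z,a_2,\dots,a_r],\qquad\varphi=ge_1,\qquad\Sigma=I+a_1a_1^\top-(\alpha a_1+z)(\alpha a_1+z)^\top.$$
The columns of $B$ have disjoint supports, bounded entries and squared norms of order $p$. Every entry of
$$\Sigma-I=\|z\|_2^2a_1a_1^\top-\alpha(a_1z^\top+za_1^\top)-zz^\top$$
is at most $1/(4p)$ in absolute value, so $\|\Sigma-I\|_1\le1/4$. The remaining parts of Assumption 1 follow from Gaussianity.

The covariance of $x$ is $I+\sum_ha_ha_h^\top$, whatever $w$ and $d$ are. Also $\operatorname{cov}(x,f^\top\varphi)=ba_1/2+d$. Gaussian conditioning gives
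$$\mathbb E[y\mid x]=x^\top\Big(w+d+\frac{b\,a_1}{2(1+p_1)}\Big),$$
$$\operatorname{var}(y\mid x)=1+g^2-\frac{b^2p_1}{4(1+p_1)}-\|d\|_2^2=1+\frac{b^2}{4(1+p_1)}.$$
This variance does not depend on $(w,d)$ and is at least $(1+b^2/p)/4$. Since $\mathbb E\{x^\top(w+d)\}^2=\|w+d\|_2^2$, the divergence bound follows. $\blacksquare$
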